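# Exact Convergence Domain and Optimal Rate of Red–Black Successive Overrelaxation with Variable Factors

Claude

*Autonomous unpublished manuscript*

We study successive overrelaxation in red–black order, with one relaxation factor per sweep, when the Jacobi matrix has complex eigenvalues. With real factors, not restricted to $]0,2[$, the method can be made convergent, and even finite, if and only if no Jacobi eigenvalue is real with modulus $\ge 1$. With complex factors, every polynomial acceleration of the Gauss–Seidel method is, up to two additional sweeps, a product of plain overrelaxation sweeps. We deduce the exact optimal convergence factor, over complex sequences, for every compact inclusion set, symmetric about 0, whose square neither contains 1 nor separates it from infinity.

## 1. Introduction

Five-point approximations of convection–diffusion equations give nonsymmetric, consistently ordered systems. Any consistently ordered system can be renumbered in red–black order, so that its Jacobi matrix is

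$$B=\begin{pmatrix}0&F\\G&0\end{pmatrix}.\tag{1}$$

A sweep of successive overrelaxation (SOR) with factor $\omega$ then acts on the error $(u,v)$ by

$$\mathscr L_\omega:\qquad u'=(1-\omega)u+\omega Fv,\qquad v'=(1-\omega)v+\omega Gu'.$$

The eigenvalues $\lambda$ of $\mathscr L_\omega$ and $\mu$ of $B$ obey Young's relation [12]

$$(\lambda+\omega-1)^2=\omega^2\mu^2\lambda .\tag{2}$$

Thus the renumbering changes neither the cost of a sweep nor the convergence factor for constant $\omega$. We assume the form (1) throughout.

For a constant real factor, the problem was solved by Young and Eidson [13] and by Rigal [10, Theorem 2]. Convergence is possible exactly when the Jacobi spectrum lies in the strip $\mathscr D=\{|\operatorname{Re}\mu|<1\}$, and a finite algorithm finds the best factor from the eigenvalues. Constant complex factors were studied by Kredell [8].

Better rates have been obtained by adding a semi-iterative method [1, 2], which combines several iterates. For a large class of inclusion sets, Hadjidimos and Stylianopoulos [6] showed that this beats SOR with any constant complex factor, unless the outer boundary of the set is an ellipse. They also showed that the optimal acceleration of Gauss–Seidel is among the best such combinations. Variable factors occur in the cyclic Chebyshev method [5], which treats intervals and uses different factors for the two colours.

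We keep the plain SOR sweep, with the same factor for all unknowns, and only let this factor depend on the sweep. The main result, Theorem 3, improves both parts of Rigal's theorem.

— For real factors, the convergence domain grows from $\mathscr D$ to exactly

$$\mathscr D^*=\mathbb C\setminus\big(\,]-\infty,-1]\cup[1,+\infty[\,\big).$$

— For complex factors, SOR by itself attains the optimal rate of accelerated Gauss–Seidel, and no sequence of factors does better.

— When the eigenvalues are known, the error can be annihilated in finitely many sweeps.

We first reduce the problem to order two. For $F=G=\mu\in\mathbb C$, the sweep is

$$M_\omega(\mu)=\begin{pmatrix}1-\omega&\omega\mu\\ \omega(1-\omega)\mu&1-\omega+\omega^2\mu^2\end{pmatrix},\qquad \det M_\omega=(1-\omega)^2 .$$

For a list $w=(\omega_1,\dots,\omega_\ell)$, put $M_w=M_{\omega_\ell}\cdots M_{\omega_1}=(m_{ij})$, and define $\mathscr L_w$ likewise. If $\Pi_1,\Pi_2$ are the projections on the two colours, then

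$$\mathscr L_w=\sum_{i,j}\Pi_i\,m_{ij}(B)\,\Pi_j .\tag{3}$$

This is clear for one sweep. It passes to products because the polynomial $m_{ij}$ has the parity of $i+j$, so that $\Pi_im_{ij}(B)\Pi_j=\Pi_im_{ij}(B)$. For $B$ of order $d$, the Jordan form and Cauchy's estimates give

$$\|\mathscr L_w\|\le c(B)\,\delta^{-d}\max\{\|M_w(\mu)\|:\operatorname{dist}(\mu,\sigma(B))\le\delta\},\qquad 0<\delta\le1.\tag{4}$$

Conversely, let $(\xi,\eta)$ be an eigenvector of $B$ for $\mu\ne0$. Then $\xi,\eta\neq0$, and $\mathscr L_w$ acts as $M_w(\mu)$ on the plane spanned by $(\xi,0)$ and $(0,\eta)$. Finally, $M_1=\mu\,(1,\mu)^T(0,1)$, whence

$$M_1M_wM_1=\mu\,\big[(0,1)\,M_w\,(1,\mu)^T\big]\,M_1 .\tag{5}$$

## 2. Real Factors for the Single-Eigenvalue Problem

In the coordinates $x=v+u$, $y=v-u$, the matrix $M_\omega$ becomes

$$T_\omega=I+\omega H+\omega^2E,\qquad H=\begin{pmatrix}\mu-1&0\\0&-\mu-1\end{pmatrix},\qquad E=\frac\mu2\begin{pmatrix}\mu-1&\mu+1\\ \mu-1&\mu+1\end{pmatrix}.\tag{6}$$

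Let $\Gamma\subset\mathbb C$ be compact. Let $\mathscr S$ be the closure, for uniform convergence in $\mu\in\Gamma$, of the products of matrices $T_\omega$ with real $\omega$. It is a semigroup. Let $\mathscr C$ be the set of continuous matrix functions $X$ on $\Gamma$ such that $e^{\tau X}\in\mathscr S$ for all $\tau\ge0$. For a scalar function $f$, put

$$Y_f=\mu\begin{pmatrix}0&(\mu+1)f(\mu)\\(\mu-1)f(-\mu)&0\end{pmatrix}.$$

The following lemma uses the saturation technique of control theory [7]. Pairs of opposite steps are also exploited, for gradient descent–ascent, in [11].

**Lemma.** *$\mathscr C$ is a closed convex cone. It contains $\pm H$, and $Y_f$ for $f(\mu)=e^{2\tau\mu}$, $\tau\in\mathbb R$.*

*Proof.* Clearly $\mathscr C$ is a closed cone. It is convex because $e^{X+X'}=\lim(e^{X/n}e^{X'/n})^n$. Since $(T_{\tau/n})^n\to e^{\tau H}$ for every real $\tau$, it contains $\pm H$ and is invariant under conjugation by $e^{\tau H}$. Next,

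$$T_\varepsilon T_{-\varepsilon}=I+\varepsilon^2(2E-H^2)+O(\varepsilon^3),\qquad 2E-H^2=H+Y_1 .$$

Taking $\varepsilon^2=\tau/n$ and $n$th powers gives $H+Y_1\in\mathscr C$. Adding $-H$ gives $Y_1\in\mathscr C$. Finally, $e^{\tau H}Y_1e^{-\tau H}=Y_f$ with $f=e^{2\tau\mu}$. ∎

**Theorem 1.** (a) *If $\mu\notin\mathscr D^*$, there is no real sequence $(\omega_k)$ such that $M_{\omega_k}(\mu)\cdots M_{\omega_1}(\mu)\to0$.*

(b) *If $\mu\in\mathscr D^*$, there is a finite real list $w$ such that $M_w(\mu)=0$.*

*Proof.* Conjugation by $\operatorname{diag}(1,-1)$ changes $\mu$ into $-\mu$, so we assume $\operatorname{Re}\mu\ge0$.

(a) For $\mu=1$, every $M_\omega$ fixes $(1,1)^T$. For $\mu>1$, put

$$\alpha=\frac{\mu+1}{2\mu},\qquad \beta=\frac{\mu-1}{2\mu},\qquad h=\omega\mu,$$

so that $\alpha,\beta>0$ and $\alpha+\beta=1$. Let $x,y>0$ and $r=y/x$. By (6), a sweep multiplies $x$ and $y$ respectively by

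$$p_1=\alpha+\alpha h^2r+\beta(1+h)^2,\qquad p_2=\beta+\beta h^2/r+\alpha(1-h)^2 .$$

Both numbers are positive. The Cauchy–Schwarz inequality gives

$$(p_1-\alpha)(p_2-\beta)\ge\alpha\beta\,\big[h^2+(1+h)(1-h)\big]^2=\alpha\beta,$$

that is, $\alpha/p_1+\beta/p_2\le1$. By the arithmetic–geometric mean inequality, $p_1^\alpha p_2^\beta\ge1$. Hence every real sweep preserves the quadrant $x,y>0$ and does not decrease $x^\alpha y^\beta$. An error starting in this quadrant cannot tend to zero.

(b) By (5), it suffices to send $(1,\mu)^T$ into the line $\{v=0\}$ by real sweeps. One sweep gives $v=\mu[1-\omega^2(1-\mu^2)]$. If $\mu^2$ is real, then $\mu^2<1$, and we take $\omega=(1-\mu^2)^{-1/2}$.

Otherwise $\operatorname{Re}\mu>0$ and $\operatorname{Im}\mu\ne0$. Apply the lemma with $\Gamma=\{\mu\}$. Multiply $Y_f$, where $f=e^{2\tau\mu}$, by $e^{-2\tau\operatorname{Re}\mu}$, and let $\tau=\tau_0+n\pi/|\operatorname{Im}\mu|\to+\infty$. The only nonzero entry of the limit is the upper right one, $\mu(\mu+1)e^{2i\tau_0\operatorname{Im}\mu}$, whose argument is arbitrary. So $\mathscr C$ contains all strictly upper triangular complex matrices. The lower ones are obtained similarly as $\tau\to-\infty$. Therefore $\mathscr S\supset SL_2(\mathbb C)$.

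In the coordinates $(x,y)$, our starting vector is $z_0=(\mu+1,\mu-1)^T$, and $T_1z_0=\mu^2z_0$. Consider the slope $y/x$ of $T_{\omega'}T_\omega z_0$. At $(\omega,\omega')=(1,0)$, its logarithmic derivatives with respect to $\omega$ and $\omega'$ are

$$\frac{(\mu+1)(2\mu-1)-(\mu-1)(2\mu+1)}{\mu^2}=\frac2\mu\qquad\text{and}\qquad-2\mu .$$

They are independent over $\mathbb R$, since $\mu^2\notin\mathbb R$. Thus the complex lines spanned by $T_{\omega'}T_\omega z_0$, with $\omega,\omega'$ real, cover a nonempty open subset $O$ of the projective line.

Choose $S\in SL_2(\mathbb C)$ such that the line $S^{-1}\{v=0\}$ belongs to $O$. A product $P$ of real sweeps close enough to $S$ is invertible and has the same property. Then $PT_{\omega'}T_\omega z_0\in\{v=0\}$ for suitable real $\omega,\omega'$. ∎

## 3. Factors for the Several-Eigenvalue Problem

We now treat many eigenvalues with one list.

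**Theorem 2.** (a) *For every compact $\Gamma\subset\mathscr D^*$, there is a real list $w$ with $\max_\Gamma\|M_w\|<1$.*

(b) *Let $q$ be any complex polynomial of degree $m\ge1$ with $q(1)=1$. There are nonzero complex numbers $\omega_1,\dots,\omega_m$, depending only on $q$, such that $w=(1,\omega_1,\dots,\omega_m,1)$ satisfies*

$$M_w(\mu)=\mu^2q(\mu^2)\,M_1(\mu)\qquad\text{for all }\mu .\tag{7}$$

*Consequently $\mathscr L_w=q(\mathscr L_1)\,\mathscr L_1^2$ for every matrix (1).*

*Proof.* (a) We may assume $\Gamma=-\Gamma$. Let $\mathscr P$ be the uniform closure on $\Gamma$ of the nonnegative combinations of the functions $e^{\tau\mu}$, $\tau\in\mathbb R$. It is stable under sums and products. By the lemma, $Y_f\in\mathscr C$ for all $f\in\mathscr P$.

We show that $1/(1+\mu)\in\mathscr P$ by Runge's method of moving a pole. For large real $z$,

$$\frac1{z+\mu}=\int_0^\infty e^{-\tau z}e^{-\tau\mu}\,d\tau\in\mathscr P .$$

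Let $\delta>0$ be the distance from $\Gamma$ to $]-\infty,-1]$. If $z\ge1$ and $0<h<\delta$, then, uniformly on $\Gamma$,

$$\frac1{z-h+\mu}=\sum_{n\ge0}\frac{h^n}{(z+\mu)^{n+1}} .$$

The coefficients are positive, so membership in $\mathscr P$ passes from $z$ to $z-h$. We reach $z=1$ in finitely many steps.

For $f=1/(1+\mu)$, we obtain

$$H+Y_f=-I+\mu Z\in\mathscr C,\qquad Z=\begin{pmatrix}1&1\\-1&-1\end{pmatrix},\qquad Z^2=0 .$$

Hence $e^{-\tau}(I+\tau\mu Z)\in\mathscr S$ for all $\tau\ge0$. Letting $\tau\to\infty$ gives $0\in\mathscr S$, which proves (a).

(b) First take arbitrary nonzero factors. Put $a_k=1/\omega_k$, $b_0=1$ and $b_{2k-1}=b_{2k}=a_k$. Let $(y_0,y_1)=(1,\mu)$, and let $(y_{2k},y_{2k+1})$ be its image after the sweeps $\omega_1,\dots,\omega_k$. Then

$$b_jy_{j+1}=\mu y_j-(1-b_j)y_{j-1},\qquad 1\le j\le2m .$$

The polynomials $z_j=b_0\cdots b_{j-1}y_j$ satisfy $z_0=1$, $z_1=\mu$ and

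$$z_{j+1}=\mu z_j-c_jz_{j-1},\qquad c_j=b_{j-1}(1-b_j).$$

Expanding this recurrence gives

$$z_{2m+1}=\mu\,Q_a(\mu^2),\qquad Q_a(t)=t^m+\sum_{r=1}^m(-1)^re_r(a)\,t^{m-r}.$$

Here $e_r$ is the sum of the products $c_{j_1}\cdots c_{j_r}$ over the $r$-element subsets of $\{1,\dots,2m\}$ with no two consecutive elements. At $\mu=1$, all $y_j$ equal 1, so

$$Q_a(1)=(a_1\cdots a_m)^2 .\tag{8}$$

Being a polynomial identity, (8) holds for all $a\in\mathbb C^m$.

Let $Q(t)=t^m+\sum(-1)^rs_rt^{m-r}$ be the monic scalar multiple of $q$. We claim that the system

$$e_r(a_1,\dots,a_m)=s_r,\qquad r=1,\dots,m,\tag{9}$$

always has a solution. As in Friedland's treatment of inverse eigenvalue problems [3, 4], we exclude solutions at infinity.

The polynomial $e_r$ has degree at most $2r$. Since $c_1$ has degree one, the part of $e_r$ of degree $2r$ is $(-1)^rh_r$, where

$$h_r(a)=\sum\ \prod_{i=1}^r b_{j_i-1}b_{j_i},$$

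the sum running over all families of $r$ disjoint pairs $\{j_i-1,j_i\}\subset\{1,\dots,2m\}$.

Suppose that exactly $r\ge1$ of the $a_k$ are nonzero. Then exactly $2r$ of $b_1,\dots,b_{2m}$ are nonzero, and a nonzero term of $h_r$ must pair off precisely their indices. Starting from the smallest index, the pairing is forced: it consists of the pairs $\{2k-1,2k\}$ with $a_k\neq0$. Therefore

$$h_r(a)=\prod_{a_k\ne0}a_k^2\ne0 .$$

So $h_1,\dots,h_m$ have no common zero except $a=0$.

Homogenize the $r$th equation of (9) to degree $2r$. The resulting $m$ hypersurfaces of complex projective $m$-space have a common point. We have just shown that no common point lies at infinity, so (9) has a solution $a$. Moreover, a projective variety that misses a hyperplane is finite, so Bézout's theorem bounds the number of solutions by $2^mm!$.

Since $Q(1)\ne0$, (8) shows that no $a_k$ vanishes. With $\omega_k=1/a_k$, we get

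$$y_{2m+1}=\mu\,Q(\mu^2)/Q(1)=\mu\,q(\mu^2),$$

and (5) gives (7). Because $M_1^2=\mu^2M_1$, the right side of (7) equals $q(M_1)M_1^2$. The last assertion follows from (3). ∎

## 4. General Algorithm

Let $\Sigma=-\Sigma$ be a nonempty compact set with $1\notin\Sigma$, and put $K=\{\mu^2:\mu\in\Sigma\}$. The convergence factor of a sequence $\Omega=(\omega_k)$ is

$$R(\Omega,\Sigma)=\sup_B\ \limsup_{k\to\infty}\|\mathscr L_{\omega_k}\cdots\mathscr L_{\omega_1}\|^{1/k}.$$

Here $B$ runs over all matrices (1), diagonalizable or not, with spectrum in $\Sigma$. If $\Omega$ repeats a list $w$ of length $\ell$, then

$$R(\Omega,\Sigma)=\max_{\mu\in\Sigma}\rho(M_w(\mu))^{1/\ell}.\tag{10}$$

Indeed, the matrices of order two give the lower bound. If $\theta>\max_\Sigma\rho(M_w)$, the Schur form gives $\|M_w^n\|\le Cn\theta^n$ near $\Sigma$, and (4) gives the upper bound. For $\ell=1$, (10) is the quantity minimized in [10, 13].

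Suppose that

$$1\text{ lies in the unbounded component }W\text{ of }\mathbb C\setminus K.\tag{11}$$

This holds for every finite $\Sigma$ and every $\Sigma\subset\mathscr D^*$. Define

$$\kappa(K)=\lim_{m\to\infty}\Big(\min\big\{\max_K|q|:\ \deg q\le m,\ q(1)=1\big\}\Big)^{1/m}.$$

It is classical [1; 9, Sect. 5.5] that $\kappa(K)=0$ if $K$ has logarithmic capacity zero. Otherwise $\kappa(K)=e^{-g_K(1)}<1$, where $g_K$ is the Green function of $W$ with pole at infinity.

The complex factors are chosen as follows.

**[A]** If the eigenvalues are known, take a polynomial $q$ with $q(B^2)=0$ and $q(1)=1$. Solve (9) and perform the sweeps $1,1/a_1,\dots,1/a_m,1$.

**[B]** If only $\Sigma$ is known, fix $r\in\,]\kappa(K),1[$.

— B1: Choose $m$ and $q$ of degree $m$, with $q(1)=1$, such that $\|\mu^2q(\mu^2)M_1(\mu)\|<r^{m+2}$ on $\Sigma$. This is possible for large $m$ by the definition of $\kappa$. Adding a small multiple of $t^m-1$ makes the degree exact.

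— B2: Solve (9) and form the list $w=(1,1/a_1,\dots,1/a_m,1)$. By (7) and (10), repeating $w$ gives $R<r$.

**[C]** To reach $\kappa(K)$ itself, take $r_n\downarrow\kappa(K)$ and the corresponding lists $w_n$, of lengths $\ell_n$.

— C1: Choose decreasing $\delta_n\in\,]0,1]$ such that $\|M_{w_n}\|\le r_n^{\ell_n}$ on the closed $\delta_n$-neighbourhood of $\Sigma$. Choose $C_n\ge1$ such that the product of the first $j$ sweeps of $w_n$ has norm at most $C_nr_n^j$ there, for $0\le j\le\ell_n$.

— C2: Use $w_1,w_2,\dots$ in turn. For $n\ge2$, repeat $w_{n-1}$ until at least $n\log(C_n/\delta_n)$ sweeps have been made in all, and then pass to $w_n$.

**Theorem 3.** *Consider SOR in red–black order with one factor per sweep, and let $\Sigma$ be as above.*

(a) *A real sequence that converges for all systems with Jacobi spectrum in $\Sigma$ exists if and only if $\Sigma\subset\mathscr D^*$. It can then be taken periodic, with $R<1$.*

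(b) *Under (11), the minimum of $R(\Omega,\Sigma)$ over all complex sequences is $\kappa(K)$. It is attained by [C].*

(c) *For a nonsingular system, let $m$ be the degree of the minimal polynomial of $B^2$. Some complex list of length $m+2$ gives $\mathscr L_w=0$. If $B$ is diagonalizable and $B^2$ has $N\ge1$ distinct nonzero eigenvalues, the least possible length is exactly $N+2$. A real list with $\mathscr L_w=0$ exists if and only if $\sigma(B)\subset\mathscr D^*$.*

(d) *Let a constant factor $\omega\in\mathbb C$ have convergence factor $R_0\in\,]0,1[$ on $\Sigma$. Then $\mathscr E=\{\mu:\rho(M_\omega(\mu))\le R_0\}$ is a filled ellipse or a segment containing $\Sigma$, condition (11) holds, and $\kappa(K)<R_0$ unless $\partial\mathscr E\subset\Sigma$. If $\omega$ is real and $\Sigma\cap\partial\mathscr E$ is finite, some real periodic sequence has $R<R_0$.*

*Proof.* (a) Combine Theorem 1(a), Theorem 2(a) and (10).

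(b) *Upper bound.* In [C], let $n(j)$ be the index of the list in use at sweep $j$, and let $n=n(k)\ge2$. The neighbourhoods decrease, so (4), C1 and C2 give

$$\|\mathscr L_{\omega_k}\cdots\mathscr L_{\omega_1}\|\le c(B)\,\delta_n^{-d}C_n\prod_{j\le k}r_{n(j)}\le c(B)\,e^{dk/n}\prod_{j\le k}r_{n(j)} .$$

The $k$th root of the right side tends to $\kappa(K)$.

*Lower bound.* Suppose that $R(\Omega,\Sigma)<r<\kappa(K)$ for some $\Omega$. Then $\operatorname{cap}K>0$. The second component of $M_{\omega_k}\cdots M_{\omega_1}(\mu,1)^T$ has the form $p_k(\mu^2)$, with $\deg p_k\le k$ and $p_k(1)=1$. Applying the definition of $R$ to the matrices of order two, we see that the compact sets

$$K_n=\{t\in K:\ |p_k(t)|\le r^k\text{ for all }k\ge n\}$$

increase to $K$. Hence $\operatorname{cap}K_n\to\operatorname{cap}K$ [9, Theorem 5.1.3].

For large $n$, the function $g_{K_n}-g_K$ is nonnegative and harmonic on $W\cup\{\infty\}$. Its value at infinity is $\log(\operatorname{cap}K/\operatorname{cap}K_n)$, which tends to zero. By Harnack's inequality, its value at 1 also tends to zero, so $\kappa(K_n)\to\kappa(K)$. But the polynomials $p_k$ show that $\kappa(K_n)\le r$, a contradiction.

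(c) The spectrum of $B$ is symmetric and the system is nonsingular, so $1\notin\sigma(B^2)$. Let $q$ be the minimal polynomial of $B^2$, normalized by $q(1)=1$. Then (7) and (3) give $\mathscr L_w=0$. In the diagonalizable case, the factor $\mu^2$ in (7) takes care of the eigenvalue 0, so degree $N$ suffices.

Conversely, let $\mathscr L_w=0$. Then $M_w(\mu)=0$ at each eigenvalue $\mu\ne0$. Since $M_1(\mu)\neq0$ and $M_\omega$ is invertible for $\omega\ne1$, the factor 1 occurs at least twice in $w$. Remove the invertible sweeps before its first and after its last occurrence, and let $j$ be the number of sweeps between these two. By (5), the remaining product is $\mu^2q(\mu^2)M_1$, with $\deg q\le j$ and $q(1)=1$. This $q$ has $N$ distinct zeros, so $j\ge N$.

For real lists, necessity is Theorem 1(a). For sufficiency, concatenate $d$ copies of the list of Theorem 1(b) for each eigenvalue. Every entry of the product vanishes to order at least $d$ at every eigenvalue, and (3) gives $\mathscr L_w=0$.

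(d) The eigenvalues of $M_\omega(\mu)$ are the squares of the roots of $z^2-\omega\mu z+\omega-1=0$. Thus $|1-\omega|\le R_0<1$, and the map

$$z\mapsto\frac1\omega\Big(z+\frac{\omega-1}{z}\Big)$$

sends $\{|z|^2>R_0\}$ conformally onto $\mathbb C\setminus\mathscr E$. Hence $\mathscr E$ is a filled ellipse centred at 0, reduced to a segment when $R_0=|1-\omega|$. Since $\rho(M_\omega(1))=1$, we have $1\notin\mathscr E$, and (11) follows.

Put $K'=\{\mu^2:\mu\in\mathscr E\}\supset K$. Outside $K'$, the dominant eigenvalue is holomorphic in $t=\mu^2$ and grows like $\omega^2t$. Its modulus tends to $R_0$ at the boundary. Therefore $g_{K'}=\log(\rho(M_\omega)/R_0)$, and $\kappa(K)\le\kappa(K')=R_0$.

If equality holds, the nonnegative harmonic function $g_K-g_{K'}$ vanishes at 1, hence everywhere outside $K'$. Since $g_K$ is continuous and positive on $W$, no point of $\partial K'$ lies in $W$. These points lie in the closure of $W$, so they belong to $K$. Thus $\partial\mathscr E\subset\Sigma$.

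Now let $\omega$ be real and $\Sigma\cap\partial\mathscr E$ finite. By (a), $\Sigma\subset\mathscr D^*$. Concatenating lists from Theorem 1(b), we get a real list $w$, of length $\ell$, with $M_w=0$ on $\Sigma\cap\partial\mathscr E$. If $\mathscr E$ is a segment, this set is all of $\Sigma$, and (10) gives $R=0$.

Otherwise $|1-\omega|<R_0$. The smaller eigenvalue of $M_\omega$ has modulus at most $|1-\omega|$, so the Schur form gives

$$\|M_\omega^n\|\le r^n\Big(1+\frac{\|M_\omega\|}{r-|1-\omega|}\Big)\qquad\text{if }r\ge\rho(M_\omega)\text{ and }r>|1-\omega| .$$

Hence $R_0^{-n}M_\omega^n$ is uniformly bounded on $\Sigma$, and tends to zero uniformly on compact subsets of $\Sigma\setminus\partial\mathscr E$. It follows that $R_0^{-n}M_wM_\omega^n\to0$ uniformly on $\Sigma$. For large $n$ we get $\max_\Sigma\|M_wM_\omega^n\|<R_0^{n+\ell}$, and (10) concludes the proof. ∎

## 5. Numerical Examples

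The figures below are rounded values of closed formulas.

### 5.1. *A Single Eigenvalue*

For $m=2$, put $S=a_1+a_2$ and $P=a_1a_2$. Then

$$Q_a(1-s)=s^2-(S^2-S+1-P)\,s+P^2 .$$

Let $s=1-\mu^2$ satisfy $2\operatorname{Re}s-|s|\ge3/4$. Take $P=-|s|$, and take for $S$ a root of

$$S^2-S+1+|s|-2\operatorname{Re}s=0.$$

Then $S$ is real and $P<0$, so $a_1,a_2$ are real. Four real sweeps annihilate the components belonging to $\pm\mu$ and $\pm\bar\mu$.

The eigenvalue that governs the first test spectrum of [10] is $\mu=0.78654+1.75432\,i$. Its best constant real factor, $0.3574$, gives $\rho(M_\omega)\approx0.937$. The list above is $(1,\ 0.3123,\ -0.7236,\ 1)$, and it gives $M_w(\mu)=0$ before rounding.

### 5.2. *Real and Imaginary Eigenvalues*

Let $\Sigma=[-\alpha,\alpha]\cup i[-\alpha,\alpha]$ with $0<\alpha<1$, an instance of the mixed case of [2]. The best constant real factor is $\omega=1$, with $R_0=\alpha^2$. Indeed, $z^2-\omega\mu z+\omega-1$ has a root of modulus at least $\alpha$ for $\mu=\alpha$ if $\omega\le1$, and for $\mu=i\alpha$ if $\omega\ge1$.

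For two factors,

$$\operatorname{tr}M_{\omega_2}M_{\omega_1}=2(1-\omega_1)(1-\omega_2)+(\omega_1+\omega_2)(\omega_1+\omega_2-2\omega_1\omega_2)\mu^2+\omega_1^2\omega_2^2\mu^4 .$$

Choose

$$\omega_{1,2}=\gamma\pm\sqrt{\gamma^2-\gamma},\qquad \gamma=\frac2{1+\sqrt{1-\alpha^4}} .$$

The characteristic equation of the product becomes $(\lambda+\gamma-1)^2=\gamma^2\mu^4\lambda$. This is (2) with $\mu$ replaced by $\mu^2\in[-\alpha^2,\alpha^2]$, and with Young's optimal factor for that interval. All its roots have modulus $\gamma-1$, so alternating the two real factors gives

$$R=\frac{\alpha^2}{1+\sqrt{1-\alpha^4}}=\kappa([-\alpha^2,\alpha^2]).$$

By Theorem 3(b), no sequence is better. For $\alpha^2=0.99$, the factors are $2.9014$ and $0.6041$, and $R=0.8676$. Asymptotically, about 14 times fewer sweeps are needed. As $\alpha\to1$, this gain is equivalent to $\sqrt{2/(1-\alpha^2)}$, which is unbounded.

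### 5.3. *The Vorticity Equation*

With frozen velocities, the Jacobi eigenvalues of the scheme in [10, Eq. (28)] have the form

$$c\,\big[(1-U^2)^{1/2}\cos\varphi+(1-V^2)^{1/2}\cos\psi\big],\qquad 0<c<\tfrac12,$$

where $U,V$ are the scaled velocities. For $|U|<1<|V|$, they lie in a rectangle $\Sigma\subset\mathscr D$. A rectangle can touch an enclosing ellipse only at its vertices. By Theorem 3(d), a real periodic sequence is therefore strictly faster on $\Sigma$ than the best constant real factor.

## 6. Conclusion

The strip and the ellipses of [10, 13] come from keeping the factor constant. In red–black order, variable real factors have the convergence domain $\mathscr D^*$. Variable complex factors reach the optimum $\kappa(K)$. This number is the known optimum for semi-iterative acceleration of Gauss–Seidel [1, 6]. What is new is that SOR sweeps attain it without combining iterates or storing an additional vector.

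All statements concern exact arithmetic, and errors may grow inside a list. The factors may lie outside $]0,2[$, and we have no general bound on the length of the real lists. The system (9) depends only on $q$, but we give no efficient method for solving it when $m$ is large. The best rate obtainable with real factors on a general infinite set remains to be determined.
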